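\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pk}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Gaussian fields with maximum variance on non-smooth graphs]
{Extremes of Gaussian Random Fields with maximum variance attained over non-smooth graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
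Let $X(s,t)$, $(s,t)\in E=[S_1,S_2]\times T$, with $T\subset\R^d$ a box, be a centered continuous Gaussian field whose variance is maximal exactly on a graph $s=f(t)$. Near the graph we assume a regularly varying variance and a locally additive, regularly varying correlation, which is less than one at distinct points. The function $f$ need only be continuous and take the values $S_1,S_2$ on a null set. We find the exact asymptotics of $\pk{\sup_E X>u}$ as $u\to\infty$, and give a necessary and sufficient condition for it to be the same as for constant $f$. For $d=1$, in the regimes where the known formulas for smooth curves contain $f'$, their order remains valid if and only if $f$ has bounded variation, and their constant remains valid if and only if $f$ is absolutely continuous. The singular part of $Df$ adds an explicit term. As applications we treat the Cantor function and almost every path of a fractional Brownian motion.

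\section{Introduction}

The tail of the supremum of a Gaussian field is determined near the set $\LL$ on which its variance is maximal. For stationary fields, and for fields in which $\LL$ is one point, see \cite{Pic,Pit96,DHL1,KP}. The case of a segment was solved in \cite{DHJ}, and that of a smooth planar curve by Liu \cite{Liu}.

To be precise, \cite{Liu} deals with $\LL=\{(f(t),t)\}\subset\R^2$ and with a correlation $r$ and a standard deviation $\sigma$ which satisfy, near $\LL$,
\[
1-r(s,t,s',t')\sim\rho_0^2(|s-s'|)+\rho_1^2(|t-t'|),\qquad 1-\sigma(s,t)\sim v^2(g(t)|s-f(t)|),
\]
where $\rho_0,\rho_1,v$ are regularly varying. Theorems 3.1--3.3 of \cite{Liu} give the asymptotics of $\pk{\sup X>u}$ under the condition
\begin{equation}\label{F}
f\in C[T_1,T_2]\cap C^1(T_1,T_2),\qquad \inf|f'|>0 .
\end{equation}
Some of these formulas contain $f'$ and the others do not depend on $f$.

Later work covers smooth submanifolds \cite{Pit21}, fields of constant variance on products of manifolds of positive reach \cite{Qiao}, and vector-valued fields for which $\LL$ is a face of a cube \cite{DHR}. In all of these $\LL$ has a tangent space at each point. The closest result for irregular sets that we know of is due to Aza\"is and Wschebor \cite{AW11}. They treat stationary fields with $C^3$ paths on Minkowski measurable sets by the Rice formula, which is not available for rough fields.

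Here we keep the assumptions of \cite{Liu} on $r$ and $\sigma$, allow $t\in\R^d$, and replace \eqref{F} by continuity of $f$, the graph touching the boundary $s\in\{S_1,S_2\}$ only over a null set. We also determine exactly how much regularity each formula of \cite{Liu} needs. Let $p$ and $q$ be the correlation scales in $s$ and $t$ at level $u$, let $w$ be the scale of the variance, and let $\Omega$ be the integrated oscillation of $f$ over windows of size $q$. Under assumptions {\bf A0}--{\bf A3} of Section 2 we prove the following.
\begin{itemize}
\item[$\diamond$] One exact asymptotic formula holds for all such $f$ (Theorem \ref{T1}). Its order depends on $f$ only through $p+w+\Omega$.
\item[$\diamond$] The formulas which do not depend on $f$ hold \emph{if and only if} $\Omega=o(p+w)$ (Theorem \ref{T2}). If instead $p+w=o(\Omega)$, the asymptotics is an integral over the level sets of $f$ (Theorem \ref{T3}).
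\item[$\diamond$] For $d=1$, the formulas containing $f'$ hold \emph{if and only if} $f$ is absolutely continuous. For $f$ of bounded variation one must add a multiple of the singular variation of $f$. For any other $f$ the order is strictly larger (Theorem \ref{T4}).
\end{itemize}

The proof in \cite{Liu} straightens the curve by a change of variables, which is impossible here. We first reduce the problem to a Pickands-type functional by the double-sum method \cite{Pic,Pit96,DHL2,DHR}. We then write this functional as an integral, using the change of measure of Dieker and Yakir \cite{DY}, see also \cite{DM}. These two steps use known techniques and are placed in the Appendix. The new part is the analysis of the integrand as a function of the curve. It is nearly Lipschitz, even when the scales degenerate (Lemma \ref{L1}), and it is strictly minimal at flat graphs, with a quantitative gap (Lemma \ref{L2}). The quantity $\Omega$ is familiar from the study of the box dimension of graphs \cite{Tri}.

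The paper is organized as follows. Section 2 treats continuous graphs, and Section 3 treats rectifiable curves and Lipschitz hypersurfaces. Section 4 contains two applications. The proofs are in Section 5 and the Appendix.

\section{Maximum variance attained over a continuous graph}

Let $d\ge1$, let $T\subset\R^d$ be a product of nondegenerate compact intervals, and put $E=[S_1,S_2]\times T$. Let $X$ be a centered Gaussian field on $E$ with continuous paths, standard deviation $\sigma$ and correlation $r$. We study
\[
\Pi(u)=\pk{\sup_{(s,t)\in E}X(s,t)>u},\qquad u\to\infty .
\]
Let $f:T\to[S_1,S_2]$ and $g:T\to(0,\infty)$ be continuous. Let $\rho_0,\dots,\rho_d,v$ be nonnegative functions which vanish at $0$ and are regularly varying there, with indices $\alpha_0/2,\dots,\alpha_d/2,\beta/2$, where $\alpha_i\in(0,2]$ and $\beta>0$. We assume:

\smallskip
\noindent{\bf A0}. $\sigma\le1$, with equality exactly on $\LL=\{(f(t),t):t\in T\}$, and $\Leb\{t:f(t)\in\{S_1,S_2\}\}=0$.

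\noindent{\bf A1}. Uniformly as $|s-s'|,|t-t'|,|s-f(t)|,|s'-f(t')|\to0$,
\[
1-r(s,t,s',t')=(1+o(1))\Big(\rho_0^2(|s-s'|)+\sum_{i=1}^d\rho_i^2(|t_i-t_i'|)\Big).
\]
{\bf A2}. $1-\sigma(s,t)=(1+o(1))\,v^2(g(t)|s-f(t)|)$ uniformly as $|s-f(t)|\to0$.

\noindent{\bf A3}. $r<1$ at every pair of distinct points with positive variance.
\smallskip

Choose positive functions $p$, $q=(q_1,\dots,q_d)$ and $w$ of $u$, tending to zero, such that
\[
u\rho_0(p)\to1,\qquad u\rho_i(q_i)\to1,\qquad uv(w)\to1 .
\]
Their ratios need not converge. Write $\bar q=q_1\cdots q_d$, $qy=(q_iy_i)_{i\le d}$, $K=[-1,1]^d$ and $\osc(f,D)=\sup_Df-\inf_Df$. Extend $f$ and $g$ to $\R^d$ by repeated even reflection in the faces of $T$, and set
\[
Y_t(y)=f(t+qy)-f(t),\qquad \omega(t)=\osc(f,t+qK),\qquad \Omega=\int_T\omega(t)\,dt .
\]
These quantities depend on $u$. By $\Psi$ we denote the standard normal tail.

Next we introduce the constants. Let $B_{\alpha_i}$, $0\le i\le d$, be independent two-sided fractional Brownian motions (fBms) with $\Var B_{\alpha_i}(x)=|x|^{\alpha_i}$. Put
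\[
Z_i(x)=\sqrt2B_{\alpha_i}(x)-|x|^{\alpha_i},\qquad Q_i(x)=\frac{e^{Z_i(x)}}{\int_\R e^{Z_i(x')}dx'},\qquad Q(y)=\prod_{i=1}^dQ_i(y_i),\qquad k(z)=e^{-|z|^\beta}.
\]
The Pickands and Piterbarg constants are
\[
\HH_{\alpha_i}=\lim_{S\to\infty}\frac1S\,\E\sup_{[0,S]}e^{Z_i}=\E\sup_\R Q_i,\qquad
\PP_{\alpha_i,\beta}^\gamma=\E\sup_{x\in\R}e^{Z_i(x)-\gamma|x|^\beta},\quad\gamma>0 .
\]
The second expression for $\HH_{\alpha_i}$ is the theorem of Dieker and Yakir \cite{DY}. For continuous $Y:\R^d\to\R$ and $a,b\ge0$ define, with $\sup\emptyset=0$,
\begin{equation}\label{Lam}
\Lambda(Y;a,b)=\E\int_\R\sup\big\{Q_0(x)Q(y)k(z):\ (x,y,z)\in\R^{d+2},\ Y(y)-ax+bz=s\big\}\,ds .
\end{equation}

\begin{theo}\label{T1}
If {\bf A0}--{\bf A3} hold, then
\[
\Pi(u)\sim\frac{\Psi(u)}{p\bar q}\int_T\Lambda\Big(Y_t;\,p,\frac{w}{g(t)}\Big)dt\ \asymp\ \frac{p+w+\Omega}{p\bar q}\,\Psi(u).
\]
\end{theo}

Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. The formula simplifies when $\Omega$ and $p+w$ have different orders.

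\smallskip
\noindent$\diamond$ \underline{Case 1.} Small oscillation. For constant $f$ the formula of Theorem \ref{T1} reads
\[
\Pi_0(u)=\Psi(u)\prod_{i=1}^d\frac{\HH_{\alpha_i}}{q_i}\int_T\PP_{\alpha_0,\beta}^{(g(t)p/w)^\beta}dt .
\]

\begin{theo}\label{T2}
If {\bf A0}--{\bf A3} hold, then $\liminf_{u\to\infty}\Pi(u)/\Pi_0(u)\ge1$, and
\[
\Pi(u)\sim\Pi_0(u)\quad\text{if and only if}\quad\Omega=o(p+w).
\]
The integral in $\Pi_0(u)$ tends to $\Leb(T)$ if $w/p\to0$. If $w/p\to\infty$, it is asymptotic to $2\Gamma(1/\beta+1)\HH_{\alpha_0}\frac wp\int_T\frac{dt}{g(t)}$.
\end{theo}

\noindent$\diamond$ \underline{Case 2.} Large oscillation. For compact $D\subset\R^d$ let $\HH[D]=\E\sup_{y\in D}\exp\sum_{i=1}^dZ_i(y_i)$.

\begin{theo}\label{T3}
If {\bf A0}--{\bf A3} hold and $p+w=o(\Omega)$, then
\[
\Pi(u)\sim\HH_{\alpha_0}\frac{\Psi(u)}{p}\int_\R\HH\big[\{y:qy\in T,\ f(qy)=s\}\big]\,ds .
\]
\end{theo}

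\section{Maximum variance attained over a rectifiable graph}

For $c\in\R^d$ let $\lambda(c;a,b)$ be the value of $\Lambda(Y;a,b)$ at the linear function $Y(y)=c\cdot y$. If $d=1$ and $f$ has bounded variation, we write $Df=f'\,dt+D^sf$ for the Lebesgue decomposition of its derivative.

\begin{theo}\label{T4}
Let $d=1$ and suppose that {\bf A0}--{\bf A3} hold.\\
i) If $q=o(p+w)$ and $f$ has bounded variation, then $\Pi(u)\sim\Pi_0(u)$.\\
ii) Suppose that $p/q\to a\in[0,\infty)$ and $w/q\to b\in[0,\infty)$. If $f$ has bounded variation, then
\begin{equation}\label{BV}
\lim_{u\to\infty}\frac{p\,\Pi(u)}{\Psi(u)}=\int_T\lambda\Big(f'(t);a,\frac b{g(t)}\Big)dt+\HH_{\alpha_0}|D^sf|(T)<\infty .
\end{equation}
Otherwise the limit is $\infty$. Thus the limit is finite and equal to the integral in \eqref{BV} alone if and only if $f$ is absolutely continuous.
\end{theo}

The right side of \eqref{BV} has the form of the functionals of measures studied in \cite{GS}. Its singular term does not depend on $g$, $v$ or $\rho_1$. The integrand can be expressed through known constants.

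\begin{prop}\label{P1}
Let $d=1$, $a,b>0$ and $c\in\R$. Then
\[
\lambda(c;a,b)=a\lim_{S\to\infty}\frac1S\,\E\sup_{|x-cy/a|\le S,\ 0\le y\le S}e^{Z_0(x)+Z_1(y)-(a/b)^\beta|x-cy/a|^\beta},
\]
\[
\lambda(c;0,b)=\HH_{\alpha_0}|c|\,\PP_{\alpha_1,\beta}^{(|c|/b)^\beta}\ \ (c\ne0),\qquad
\lambda(0;0,b)=2\Gamma(1/\beta+1)\HH_{\alpha_0}\HH_{\alpha_1}b,\qquad \lambda(c;0,0)=\HH_{\alpha_0}|c| .
\]
If $\alpha_0=\alpha_1=\alpha$, then $\lambda(c;a,0)=\HH_\alpha(a^\alpha+|c|^\alpha)^{1/\alpha}$.
\end{prop}

In higher dimensions we have the following result. It needs no transversality and no relation between the scales.

\begin{theo}\label{T5}
Let $d\ge1$. If {\bf A0}--{\bf A3} hold and $f$ is Lipschitz, then
\[
\Pi(u)\sim\frac{\Psi(u)}{p\bar q}\int_T\lambda\Big(q\nabla f(t);\,p,\frac w{g(t)}\Big)dt .
\]
\end{theo}

\subsection*{Discussion}
The cases in \cite{Liu} are indexed by the limits at zero $\eta=\lim\rho_1^2/\rho_0^2$, $\gamma_1=\lim v^2/\rho_0^2$ and $\gamma_2=\lim v^2/\rho_1^2$ (our $\rho_0,\rho_1$ are called $\rho_1,\rho_2$ there). They fall into two groups.
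\begin{itemize}
\item[$\diamond$] The first group consists of $\eta=\gamma_2=0$; of $\eta\in(0,\infty)$ with $\gamma_1=0$; and of $\eta=\infty$. Here $q=o(p+w)$, and the result of \cite{Liu} is $\Pi\sim\Pi_0$. By Theorem \ref{T2} it holds exactly when $\Omega=o(p+w)$.
\item[$\diamond$] The second group consists of $\eta=0$ with $\gamma_2\in(0,\infty]$, where $a=0$ and $b=\gamma_2^{-1/\alpha_1}$; and of $\eta\in(0,\infty)$ with $\gamma_1\in(0,\infty]$, where $a=\eta^{1/\alpha_0}$ and $b=a\gamma_1^{-1/\alpha_0}$. By Proposition \ref{P1}, the result of \cite{Liu} is \eqref{BV} without the singular term. By Theorem \ref{T4} it holds exactly when $f$ is absolutely continuous.
\end{itemize}
A function satisfying \eqref{F} is strictly monotone and absolutely continuous. Hence Theorems 3.1--3.3 of \cite{Liu} are contained in Theorem \ref{T4}.

\section{Applications}

Let $d=1$ and $T=[0,1]$, and let $f:T\to(S_1,S_2)$ be continuous. Let $X_0$ be a centered stationary Gaussian field with covariance $\exp(-|s|^{\alpha_0}-|t|^{\alpha_1})$. The field
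\begin{equation}\label{ex}
X(s,t)=\frac{X_0(s,t)}{1+|s-f(t)|^\beta}
\end{equation}
satisfies {\bf A0}--{\bf A3} with $g=1$, $p=u^{-2/\alpha_0}$, $q=u^{-2/\alpha_1}$ and $w=u^{-2/\beta}$.

\begin{prop}\label{P2}
Let $X$ be given by \eqref{ex} with $\alpha_0=\alpha_1=\alpha>\beta$, and let $f$ be the Cantor function. Then
$\Pi(u)\sim2\HH_\alpha u^{2/\alpha}\Psi(u)$.
\end{prop}

The formula for smooth curves would give half of this value. Our second application concerns curves of infinite length. Let $\xi$ be a standard fBm with Hurst index $H\in(0,1)$, and put $\bar\Lambda(c;a,b)=\E\Lambda(c\xi;a,b)$. Below, the path of $\xi$ is fixed and $\Pi(u)$ refers to the randomness of $X$ only.

\begin{prop}\label{P3}
For almost every path of $\xi$, every field satisfying {\bf A0}--{\bf A3} with $f=\xi|_T$ has
\begin{equation}\label{fbm}
\Pi(u)\sim\frac{\Psi(u)}{pq}\int_T\bar\Lambda\Big(q^H;p,\frac w{g(t)}\Big)dt .
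\end{equation}
For the field \eqref{ex}, with $\mu=\min(H/\alpha_1,1/\alpha_0,1/\beta)$, this gives
\[
\Pi(u)\sim\bar\Lambda\big(\one_{\{\mu=H/\alpha_1\}};\one_{\{\mu=1/\alpha_0\}},\one_{\{\mu=1/\beta\}}\big)\,u^{2/\alpha_0+2/\alpha_1-2\mu}\,\Psi(u),
\]
and $\Pi\sim\Pi_0$ if and only if $H>\alpha_1/\max(\alpha_0,\beta)$. If in addition $H=1/2$, $\alpha_1=2$ and $\beta<4$, then
\[
\Pi(u)\sim\frac{\Gamma(1/4)}{\pi}\,\HH_{\alpha_0}u^{2/\alpha_0+1/2}\,\Psi(u).
\]
\end{prop}

\section{Proofs}

In estimates, $C$ and $c$ denote positive constants which do not depend on $u$ and may vary. Constants written $C_n$ may also depend on $n$. The level $u$ is always large. We put
\[
A=p+w+\Omega,\qquad\kappa=\tfrac12\min_{0\le i\le d}\alpha_i,\qquad\theta_j=e^{-|j|^\kappa},\qquad\|Y\|=\sum_{j\in\Z^d}\theta_j\osc(Y,j+K).
\]
For $F\ge0$ on $\R^{d+2}$, and with $\Theta(x,y,z)=Y(y)-ax+bz$, let
\[
V(F)=V(F;Y,a,b)=\int_\R\sup_{\Theta=s}F\,ds=\int_0^\infty\Leb\big(\Theta\{F>\tau\}\big)\,d\tau .
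\]
Thus $\Lambda=\E V(Q_0Qk)$. Since $Y$ is continuous, $\Theta$ maps a compact box $I\times J\times I'$ onto an interval of length $a|I|+\osc(Y,J)+b|I'|$. Let $F_{ijl}$ be the supremum of $F$ over $(i,j,l)+[-1,1]^{d+2}$, where $(i,j,l)\in\Z\times\Z^d\times\Z$. It follows that
\begin{equation}\label{V}
|V(F)-V(G)|\le\sum_{i,j,l}|F-G|_{ijl}\big(2a+2b+\osc(Y,j+K)\big)\le2(a+b+\|Y\|)\sum_{i,j,l}\frac{|F-G|_{ijl}}{\theta_j}.
\end{equation}

We begin with three lemmas. In the first two, $Y$ and $Y'$ are continuous with $\|Y\|,\|Y'\|<\infty$, and the constants depend only on $d$, $\beta$ and the $\alpha_i$, unless indicated.

\begin{lem}\label{L1}
i) $\Lambda(\tau Y;\tau a,\tau b)=\tau\Lambda(Y;a,b)$ for $\tau>0$, and
\[
c\,(a+b+\osc(Y,K))\le\Lambda(Y;a,b)\le C(a+b+\|Y\|).
\]
ii) There are functionals $\Lambda_n\ge0$, homogeneous in the same sense, and numbers $\eps_n\to0$, such that for all $a,b,a',b'\ge0$
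\begin{gather*}
0\le\Lambda(Y;a,b)-\Lambda_n(Y;a,b)\le\eps_n(a+b+\|Y\|),\\
|\Lambda_n(Y;a,b)-\Lambda_n(Y';a',b')|\le C_n\Big(|a-a'|+|b-b'|+\sup_{nK}|Y-Y'|\Big).
\end{gather*}
In particular, $\lambda$ is continuous on $\R^d\times[0,\infty)^2$.
\end{lem}

\begin{proof}
Let $F=Q_0Qk$. By Lemma \ref{A1} i), $\E\sum F_{ijl}/\theta_j<\infty$. So \eqref{V} with $G=0$ gives the upper bound. For the lower bound, replace $F$ by its minimum over $[-1,1]^{d+2}$ times the indicator of that box. Homogeneity is a change of variables.

Divide $[-n,n]^{d+2}$ into closed cubes $D$ of side $2^{-n}$, and put $F_n=\max_D(\min_DF)\one_D$ and $\Lambda_n=\E V(F_n)$. Then $0\le F_n\le F$, and $F_n\to F$ locally uniformly. By dominated convergence $\eps_n=2\E\sum(F-F_n)_{ijl}/\theta_j\to0$, and \eqref{V} gives the first bound in ii).

The set $\Theta\{F_n>\tau\}$ is empty for $\tau\ge\sup F$. Otherwise it is a union of intervals $\Theta(D)$ over at most $C_n$ cubes, the choice of which does not depend on $(Y,a,b)$. On passing to $(Y',a',b')$, each endpoint moves by at most $n|a-a'|+n|b-b'|+\sup_{nK}|Y-Y'|$. Since $\E\sup F<\infty$, the second bound follows.
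\end{proof}

\begin{lem}\label{L2}
We have $\Lambda(Y;a,b)\ge\Lambda(0;a,b)$. For each $\eps\in(0,1)$ there is $c_\eps>0$ such that
\[
\Lambda(Y;a,b)-\Lambda(0;a,b)\ge c_\eps\osc(Y,K)\qquad\text{whenever}\quad\osc(Y,K)\ge\eps(a+b).
\]
\end{lem}

\begin{proof}
If $a+b=0$, use Lemma \ref{L1} i). Otherwise we may assume that $a+b=1$. Put $m(s)=\sup\{Q_0(x)k(z):bz-ax=s\}$, which is independent of $Q$. Let $y^*$ be a measurably chosen maximum point of $Q$, and let $Q^*=Q(y^*)$. Then
\begin{equation}\label{m}
\Lambda(Y;a,b)=\E\int_\R\sup_yQ(y)\,m(s-Y(y))\,ds,\qquad\Lambda(0;a,b)=\E Q^*\cdot\E\int_\R m .
\end{equation}
Taking $y=y^*$ proves the first claim, and the inequality holds pathwise. Lemma \ref{L1} i) gives $\E\int m\le C_1$. The choice $x=-s$, $z=s$ gives $m(s)\ge Q_0(-s)k(s)$. Hence, for $\Delta\ge0$,
\begin{equation}\label{shift}
\E\int_\R(m(s\pm\Delta)-m(s))^+ds\ge\E\int_{-\infty}^0(m(s+\Delta)-m(s))\,ds=\E\int_0^\Delta m\ge c_1\min(\Delta,1).
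\end{equation}
Both signs give the same integral on the left, namely half the $L^1$ distance between $m$ and its shift. The constants $c_1,C_1$ do not depend on $a,b$.

Divide $K$ into closed cubes $J=\prod J_i$ of side $1/n$. We claim that each event
\[
G_J=\{Q\ge(1-d/n^2)Q^*\text{ on }J\}
\]
has positive probability. By independence it suffices to show that, for each $i$, with positive probability $Q_i\ge e^{-1/n^2}\sup Q_i$ on $J_i$.

If $\alpha_i=2$, then $Q_i(y)=\pi^{-1/2}e^{-(y-N/\sqrt2)^2}$ with $N$ standard normal, and it is enough that $N/\sqrt2\in J_i$.

If $\alpha_i<2$, let $\delta=1/(8n^2)$. Take a smooth $\chi$, supported in $(-2,2)$, with $0\le\chi(y)\le|y|^{\alpha_i}$ on $\R$ and $\chi(y)\ge|y|^{\alpha_i}-\delta$ on $[-1,1]$. By the spectral representation of fBm, $\chi$ belongs to the Cameron--Martin space of $B_{\alpha_i}$. The process $B_{\alpha_i}$ lives in the separable Banach space of continuous functions that are $o(|y|^{\alpha_i})$ at infinity, with the supremum norm weighted by $(1+|y|^{\alpha_i})^{-1}$. The support of a centered Gaussian measure on such a space contains its Cameron--Martin space \cite{Bog}. So with positive probability $|\sqrt2B_{\alpha_i}(y)-\chi(y)|\le\delta(1+|y|^{\alpha_i})$ for all $y$. On this event $Z_i\le5\delta$ on $\R$ and $Z_i\ge-3\delta$ on $[-1,1]$. This proves the claim.

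Now let $\osc(Y,K)\ge\eps$. The grid cuts the segment joining a maximum point and a minimum point of $Y$ on $K$ into at most $2dn$ pieces. So $\osc(Y,J)\ge\eps/(2dn)$ for some $J$. One of the two extremal points of $Y$ on $J$, say $y_1$, then satisfies $|Y(y_1)-Y(y^*)|\ge\eps/(4dn)$. In \eqref{m} use the points $y^*$ and $y_1$ on $G_J$, and only $y^*$ off $G_J$. Conditioning on $Q$ and applying \eqref{shift}, we get
\[
\Lambda(Y;a,b)-\Lambda(0;a,b)\ge\Big(\frac{c_1\eps}{4dn}-\frac{C_1d}{n^2}\Big)\E\big(Q^*\one_{G_J}\big).
\]
Fix $n=n(\eps)>d$ for which the bracket is positive. There are finitely many cubes, so the difference is at least a positive constant depending on $\eps$ but not on $Y,a,b$. By Lemma \ref{L1} i) it is also at least $c\osc(Y,K)-C$. These two bounds give the result.
\end{proof}

\begin{lem}\label{L3}
i) $\int_T\omega(t+\tau)\,dt\le2^d\Omega$ for all $\tau\in\R^d$. Consequently $\int_T\|Y_t\|\,dt\le C\Omega$ and $\int_T\sup_{nK}|Y_t|\,dt\le C_n\Omega$.\\
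ii) If $f$ depends on $t_i$, then $\Omega\ge cq_i$.\\
iii) For fixed $R$, the set $\partial_R=\{t\in\R^d:(t+RqK)\cap\partial T\ne\emptyset\}$ satisfies $\int_{\partial_R}(p+w+\omega(t))\,dt=o(A)$.
\end{lem}

\begin{proof}
i) The function $\omega$ is invariant under the reflections. So it is periodic, with a period box $P$ made of $2^d$ copies of $T$, and $\int_P\omega=2^d\Omega$. For the consequences, use $\osc(Y_t,j+K)=\omega(t+qj)$ and $Y_t(0)=0$.

ii) The function $\Delta(\eps)=\int_P|f(t+\eps e_i)-f(t)|\,dt$ is subadditive, and it is positive at some $\eps_0>0$. It is at most $2^d\Omega$ for $0\le\eps\le q_i$. Hence $\Delta(\eps_0)\le\lceil\eps_0/q_i\rceil2^d\Omega$.

iii) By reflection it suffices to integrate over the slab of those $t\in T$ whose $i$-th coordinate is within $Rq_i$ of an endpoint. Its volume is $O(q_i)$. If $f$ does not depend on $t_i$, then neither does $\omega$, and the integral of $\omega$ is $O(q_i\Omega)$. Otherwise this integral is $o(q_i)$ by uniform continuity of $f$, and we apply ii).
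\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
By Lemmas \ref{L1} i) and \ref{L3} i), the integral in the theorem is $\asymp A$. So errors of size $o(A/(p\bar q))$ in $\Pi(u)/\Psi(u)$ are negligible. We use the notation $\HH(\varphi)$, $\|\varphi\|_1$, $E_u$, $h_u$, $D_u$, $\psi_u$ of the Appendix. Put
\[
z(x,y)=\frac{px-f(qy)}{w},\qquad\varphi_u(x,y)=k\big(g(qy)z(x,y)\big)\one_T(qy).
\]

\underline{Step 1: passing from $\psi_u$ to $\varphi_u$.} For each $c>0$,
\begin{equation}\label{env}
\big\|e^{-c|z(x,y)|^{\beta/2}}\one_T(qy)\big\|_1\le\frac{CA}{p\bar q}.
\end{equation}
Indeed, the column of cells above a unit cell $J\subset\R^d$ contributes at most $C(p+w+\osc(f,qJ))/p$. Moreover $\bar q\osc(f,qJ)\le\int_{qJ}\omega$, and the relevant sets $qJ$ lie in $T+qK$, which is covered by $3^d$ reflected copies of $T$.

By {\bf A2} and the uniform convergence theorem for regularly varying functions \cite{BGT}, $h_u-|gz|^\beta\to0$ uniformly on $E_u\cap\{|z|\le M\}$ for each $M$. On $D_u$ we have $|px-f(qy)|\to0$ uniformly. So Potter's bounds give $h_u\ge2c|z|^{\beta/2}$ on $D_u\cap\{|z|\ge1\}$, for some $c>0$. For small $c$ we also have $|gz|^\beta\ge2c|z|^{\beta/2}$ when $|z|\ge1$. Therefore
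\[
|\psi_u-\varphi_u|\le o(1)\,e^{-c|z|^{\beta/2}}\quad\text{uniformly on }E_u .
\]
Next consider the part of $\varphi_u$ outside $E_u$. Since $S_1\le f\le S_2$, each column contributes $O(1+w/p)$ to its norm. For fixed $\delta>0$, a column on which $f$ stays at distance at least $\delta$ from $\{S_1,S_2\}$ contributes $o(1+w/p)$, uniformly. By {\bf A0}, the proportion of the remaining columns tends to zero as $u\to\infty$ and then $\delta\to0$. Together with \eqref{env}, this gives $\|\psi_u-\varphi_u\|_1=o(A/(p\bar q))$ and $\|\psi_u\|_1\le CA/(p\bar q)$. By Lemmas \ref{A1} ii) and \ref{A2},
\[
\Pi(u)/\Psi(u)=\HH(\varphi_u)+o\big(A/(p\bar q)\big).
\]

\underline{Step 2: freezing $g$ and removing the boundary of $T$.} In \eqref{rep} write $\zeta=(x',y')$ and substitute $t=qy'$, $s=px'-f(t)$. This gives
\[
p\bar q\,\HH(\varphi_u)=\int_{\R^d}\E V\big(Q_0(x)Q(y)k(g(t+qy)z)\one_T(t+qy);\,Y_t,p,w\big)\,dt .
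\]
On the other hand,
\[
\int_T\Lambda(Y_t;p,w/g(t))\,dt=\int_{\R^d}\E V\big(Q_0(x)Q(y)k(g(t)z)\one_T(t);\,Y_t,p,w\big)\,dt .
\]
For values $g_1,g_2$ of $g$ we have $|k(g_1z)-k(g_2z)|\le C|g_1-g_2|e^{-c|z|^\beta}$. So by \eqref{V} and Lemma \ref{A1} i), the two expressions differ by at most
\begin{equation}\label{err}
C\sum_{j\in\Z^d}\theta_j\int_{\R^d}\delta_j(t)\big(p+w+\omega(t+qj)\big)\,dt,
\end{equation}
where
\[
\delta_j(t)=\sup_{y\in j+K}\big(|\one_T(t+qy)-\one_T(t)|+\one_T(t)|g(t+qy)-g(t)|\big).
\]
Since $\delta_j(t)\le C(\one_T(t)+\one_{T+qK}(t+qj))$, each integral in \eqref{err} is at most $CA$, uniformly in $j$, by Lemma \ref{L3} i). For fixed $j$ and $R=|j|+1$ we have $\delta_j\le\one_{\partial_R}+o(1)\one_T$, and $t\in\partial_R$ implies $t+qj\in\partial_{2R}$. So each integral is $o(A)$ by Lemma \ref{L3}. By dominated convergence, \eqref{err} is $o(A)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
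By \eqref{Lam} and the one-dimensional case of \eqref{rep}, for $a,b>0$,
\begin{equation}\label{flat}
\begin{gathered}
\Lambda(0;a,b)=a\PP_{\alpha_0,\beta}^{(a/b)^\beta}\prod_{i=1}^d\HH_{\alpha_i},\qquad
\Lambda(0;a,0)=a\prod_{i=1}^d\HH_{\alpha_i},\\
\Lambda(0;0,b)=2\Gamma(1/\beta+1)\,b\prod_{i=0}^d\HH_{\alpha_i}.
\end{gathered}
\end{equation}
Thus $p\bar q\,\Pi_0(u)/\Psi(u)=\int_T\Lambda(0;p,w/g(t))\,dt\asymp p+w$. The last two assertions of the theorem follow from \eqref{flat}, homogeneity and the continuity of $\lambda$. Put
\[
I(u)=\int_T\big(\Lambda(Y_t;p,w/g(t))-\Lambda(0;p,w/g(t))\big)\,dt .
\]
The integrand is nonnegative by Lemma \ref{L2}. So Theorem \ref{T1} gives $\liminf\Pi/\Pi_0\ge1$, and shows that $\Pi\sim\Pi_0$ if and only if $I(u)=o(p+w)$.

By Lemmas \ref{L1} ii) and \ref{L3} i), $I(u)\le C\eps_nA+C_n\Omega$ for every $n$. Hence $\Omega=o(p+w)$ is sufficient.

Conversely, suppose that $\Omega\ge\delta(p+w)$ along a sequence $u\to\infty$, with $\delta>0$. The points $t$ at which $\omega(t)<\eps(p+w/g(t))$ contribute at most $C\eps(p+w)$ to $\Omega$. For a small fixed $\eps$ this is at most $\Omega/2$. At all other points Lemma \ref{L2} applies, because $\osc(Y_t,K)=\omega(t)$. Hence $I(u)\ge c_\eps\Omega/2\ge c_\eps\delta(p+w)/2$ along the sequence.
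\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
By Lemmas \ref{L1} ii) and \ref{L3} i), for every $n$,
\[
\int_T|\Lambda(Y_t;p,w/g(t))-\Lambda(Y_t;0,0)|\,dt\le C\eps_nA+C_n(p+w).
\]
So the left side is $o(A)$. By \eqref{rep} in dimension $d$ and Fubini's theorem,
\[
\HH_{\alpha_0}\bar q\int_\R\HH[\{y:qy\in T,f(qy)=s\}]\,ds=\int_{\R^d}\E V\big(Q_0(x)Q(y)k(z)\one_T(t+qy);Y_t,0,0\big)\,dt .
\]
By \eqref{V}, the right side differs from $\int_T\Lambda(Y_t;0,0)\,dt$ by at most \eqref{err}, which is $o(A)$. Now apply Theorem \ref{T1}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T5}]
For constant $f$ this is Theorem \ref{T1}. Otherwise let $q_*$ be the largest of those $q_i$ for which $f$ depends on $t_i$. Both $Y_t$ and $y\mapsto q\nabla f(t)\cdot y$ have seminorm $O(q_*)$. The quantity $q_*^{-1}\sup_{y\in nK}|Y_t(y)-q\nabla f(t)\cdot y|$ is bounded, and by Rademacher's theorem it tends to zero for almost every $t$. By Lemma \ref{L1} ii) and dominated convergence,
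\begin{equation}\label{lip}
\int_T\big|\Lambda(Y_t;p,w/g(t))-\lambda(q\nabla f(t);p,w/g(t))\big|\,dt=o(p+w+q_*).
\end{equation}
By Lemma \ref{L3} ii) this is $o(A)$, and Theorem \ref{T1} gives the result.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
Write $T=[T_1,T_2]$. If $f$ has bounded variation, then $\omega(t)\le|Df|([t-q,t+q]\cap T)$ for $t\in T$. Hence $\Omega\le2q|Df|(T)$, and i) follows from Theorem \ref{T2}.

We turn to ii). The averages $q^{-1}\int_t^{t+q}f$ converge uniformly to $f$. Their variation on $T$ equals $q^{-1}\int_T|f(t+q)-f(t)|\,dt\le\Omega/q$. Variation is lower semicontinuous, so $\Omega/q\to\infty$ if $f$ has unbounded variation. In that case $p\Pi(u)/\Psi(u)\to\infty$ by Theorem \ref{T1}.

For any continuous $f$ of bounded variation, let $\mathcal J(f)$ be the right side of \eqref{BV}. It is finite by Lemma \ref{L1} i). Let
\[
\mathcal J_u(f)=q^{-1}\int_T\Lambda(Y_t;p,w/g(t))\,dt .
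\]
By Theorem \ref{T1} we have to show that $\mathcal J_u(f)\to\mathcal J(f)$.

\underline{Reduction to a dense class.} Suppose that $f$ and $\tilde f$ have variation at most $M$. Lemma \ref{L1} ii), Lemma \ref{L3} i) and the above bound on $\Omega$, applied to $f$, $\tilde f$ and $f-\tilde f$, give
\[
|\mathcal J_u(f)-\mathcal J_u(\tilde f)|+|\mathcal J(f)-\mathcal J(\tilde f)|\le C\eps_n(1+M)+C_n|D(f-\tilde f)|(T).
\]
So it suffices to consider a class which is dense in the variation norm. We take the functions
\[
f=f_0+f_+-f_-,\qquad f_0\in C^1(T),\qquad f_\pm(t)=\nu_\pm((-\infty,t]),
\]
where $\nu_\pm$ are finite nonatomic measures carried by disjoint compact null sets $\Sigma_\pm\subset(T_1,T_2)$. This class is dense by the Hahn decomposition, inner regularity, and the density of $C(T)$ in $L^1(T)$.

\underline{Separation of the three parts.} Let $Y_t^0$ be the increment function of $f_0$, extended by reflection. Let $Y_t^\pm(y)=f_\pm(t+qy)-f_\pm(t)$, with $f_\pm$ defined on $\R$ as above. The integrals over $T$ of $\|Y_t\|$, $\|Y^0_t\|$ and $\|Y_t^\pm\|$ are $O(q)$.

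Fix $n$. The functions $f_\pm$ are constant near $T_1$ and $T_2$, so $Y_t=Y_t^0+Y_t^+-Y_t^-$ on $[-n,n]$ for all $t\in T$. If $t$ is farther than $nq$ from $\Sigma_+\cup\Sigma_-$, then $Y_t^\pm$ vanish on $[-n,n]$, and
\[
\Lambda_n(Y_t;p,w/g(t))=\Lambda_n(Y_t^0;p,w/g(t))+\Lambda_n(Y_t^+;0,0)+\Lambda_n(-Y_t^-;0,0).
\]
The other points $t$ form a set of measure $o(1)$. At each of them one of $Y_t^\pm$ still vanishes on $[-n,n]$, while $p$, $w$ and $\sup_{[-n,n]}|Y_t^0|$ are at most $C_nq$. By Lemma \ref{L1} ii), the identity holds there up to an error $C_nq$. Integrating, and letting $u\to\infty$ and then $n\to\infty$, we obtain
\[
\mathcal J_u(f)=\mathcal J_u(f_0)+q^{-1}\int_T\Lambda(Y_t^+;0,0)\,dt+q^{-1}\int_T\Lambda(-Y_t^-;0,0)\,dt+o(1).
\]

\underline{The limits.} By \eqref{lip}, homogeneity and the continuity of $\lambda$, we have $\mathcal J_u(f_0)\to\mathcal J(f_0)$. A continuous nondecreasing $Y$ takes all but countably many of its values exactly once. So \eqref{Lam} gives
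\begin{equation}\label{mon}
\Lambda(\pm Y;0,0)=\HH_{\alpha_0}\int_\R\E Q(y)\,dY(y).
\end{equation}
Since $\int_\R\E Q(y)\,dy=1$ and $\Sigma_\pm\subset(T_1,T_2)$,
\[
q^{-1}\int_T\Lambda(\pm Y_t^\pm;0,0)\,dt=\HH_{\alpha_0}\int\nu_\pm(d\tau)\int_{(\tau-T)/q}\E Q(y)\,dy\to\HH_{\alpha_0}\nu_\pm(T).
\]
Finally, $f'=f_0'$ almost everywhere and $|D^sf|=\nu_++\nu_-$. Hence $\mathcal J_u(f)\to\mathcal J(f)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P1}]
Let $\varphi(x,y)=k((ax-cy)/b)\one_{[0,S]}(y)$. For $b=0$ let $\varphi(x,y)=\one_{\{ax=cy\}}\one_{[0,S]}(y)$. By \eqref{rep}, with $Y(y)=cy$,
\[
a\HH(\varphi)=\int_\R\E V\big(Q_0(x)Q(y)k(z)\one_{[0,S]}(y'+y);Y,a,b\big)\,dy' .
\]
By \eqref{V}, this differs from $S\lambda(c;a,b)$ by at most $C\sum_j\theta_j(1+|j|)=O(1)$. For $b>0$, restricting $\varphi$ to $|x-cy/a|\le S$ changes $\HH(\varphi)$ by $o(1)$, by Lemma \ref{A1} ii). This proves the first formula.

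For $b=0$ and $\alpha_0=\alpha_1=\alpha$, the process $Z_0(cy/a)+Z_1(y)$ has the law of $Z_1((1+|c/a|^\alpha)^{1/\alpha}y)$. This proves the last formula.

For $c\ne0$ we have $\lambda(c;0,b)=\HH_{\alpha_0}\int\E\sup_yQ(y)k((s-cy)/b)\,ds$. Substitute $s=-cy'$ and use \eqref{rep} to get the stated value. The two remaining values come from \eqref{flat} and \eqref{mon}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P2}]
Apply \eqref{BV} with $a=1$ and $b=0$. Here $f'=0$ almost everywhere, $\lambda(0;1,0)=\HH_\alpha$ and $|D^sf|(T)=1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P3}]
Put $\xi_t^\eps(y)=\eps^{-H}(\xi(t+\eps y)-\xi(t))$, which has the law of $\xi$. Let $\Phi$ be a Lipschitz functional on $C[-n,n]$ and let $I\subset T$ be an interval. We first show that, almost surely,
\begin{equation}\label{lln}
M(\eps):=\int_I\Phi(\xi_t^\eps)\,dt\to|I|\,\E\Phi(\xi),\qquad\eps\to0 .
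\end{equation}
This is a version of Wschebor's theorem \cite{Wsc,AW96,LR}, and we include a proof.

Let $\chi(t)=\E(N\xi(t))$ be a Cameron--Martin function of norm one, where $N$ is standard normal. For suitable measurable $e(t)=\pm1$ and $y(t)\in[-n,n]$,
\[
\int_I\sup_{[-n,n]}|\chi_t^\eps|\,dt=\E\Big(N\int_Ie(t)\,\xi_t^\eps(y(t))\,dt\Big)\le C_n\eps^{(1-H)/2}.
\]
The inequality follows from the Cauchy--Schwarz inequality and the bound
\[
|\E\,\xi_t^\eps(y)\xi_{t'}^\eps(y')|\le C_n\min\big(1,(|t-t'|/\eps)^{2H-2}\big)\le C_n(|t-t'|/\eps)^{H-1},\qquad|y|,|y'|\le n .
\]
Thus $M(\eps)$ is Lipschitz in Cameron--Martin directions with constant $O(\eps^{(1-H)/2})$. Gaussian concentration \cite{Bog} gives $\pk{|M(\eps)-\E M(\eps)|>\delta}\le2\exp(-c\delta^2\eps^{H-1})$. By the Borel--Cantelli lemma, \eqref{lln} holds along $\eps=1/m$.

Fix $H'\in(H/2,H)$. The path is almost surely locally $H'$-H\"older. So for $1/(m+1)\le\eps\le1/m$ we have $|\xi_t^\eps-\xi_t^{1/m}|=O(m^{H-2H'}+m^{H-1-H'})=o(1)$ on $[-n,n]$, uniformly in $t\in T$. This proves \eqref{lln}.

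Now fix a locally $H'$-H\"older path for which \eqref{lln} holds for all $n$, all intervals with rational endpoints, and the functionals $\osc(\cdot,[-n,n])$ and $\Lambda_n(c\,\cdot;a,b)$ with rational $a,b,c\ge0$. This choice does not involve $X$.

We have $Y_t=q^H\xi_t^q$ on $[-n,n]$, unless $t$ is within $nq$ of $\partial T$. Hence
\[
\int_T\sup_{[-n,n]}|Y_t-q^H\xi_t^q|\,dt=O(q^{1+H'})=o(q^H).
\]
In particular $\Omega\asymp q^H$. By the Lipschitz property of $\Lambda_n$, and by uniform approximation of $1/g$ with step functions,
\[
\int_T\Lambda_n(c\,\xi_t^q;a,b/g(t))\,dt\to\int_T\E\Lambda_n(c\,\xi;a,b/g(t))\,dt\qquad\text{uniformly in }a,b,c\in[0,1].
\]
Take $(a,b,c)=(p,w,q^H)/(p+w+q^H)$ and use homogeneity. By Lemmas \ref{L1} ii) and \ref{L3} i), and since $\E\|\xi\|<\infty$,
\[
\Big|\int_T\Lambda(Y_t;p,w/g(t))\,dt-\int_T\bar\Lambda(q^H;p,w/g(t))\,dt\Big|\le(C\eps_n+o(1))(p+w+q^H).
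\]
With Theorem \ref{T1} this proves \eqref{fbm}.

By Lemma \ref{L1}, $\bar\Lambda$ is homogeneous, continuous, and positive away from the origin. This gives the formula for the field \eqref{ex}. The criterion for $\Pi\sim\Pi_0$ follows from Theorem \ref{T2} and $\Omega\asymp q^H$.

Finally, let $H=1/2$, $\alpha_1=2$ and $\beta<4$. Then $\mu=1/4$, and the constant is $\bar\Lambda(1;0,0)$. The set $\{Q>\pi^{-1/2}e^{-x}\}$ is an interval of length $2\sqrt x$. The mean range of Brownian motion over an interval of length $L$ is $\sqrt{8L/\pi}$. Hence
\[
\bar\Lambda(1;0,0)=\frac{\HH_{\alpha_0}}{\sqrt\pi}\int_0^\infty e^{-x}\sqrt{16\sqrt x/\pi}\,dx=\frac{\Gamma(1/4)}\pi\,\HH_{\alpha_0}.\qedhere
\]
\end{proof}

\section{Appendix}

For $\zeta=(x,y)\in\R^{d+1}$ put
\[
W(\zeta)=Z_0(x)+\sum_{i=1}^dZ_i(y_i),\qquad\gamma(\zeta)=|x|^{\alpha_0}+\sum_{i=1}^d|y_i|^{\alpha_i},\qquad\QQ(\zeta)=Q_0(x)Q(y).
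\]
A \emph{cell} is a set $\Delta_m=m+[0,1)^{d+1}$ with $m\in\Z^{d+1}$. For $\varphi\ge0$ let $\HH(\varphi)=\E\sup\varphi e^W$. For any $\varphi$ let $\|\varphi\|_1=\sum_m\sup_{\Delta_m}|\varphi|$. Part ii) of the next lemma is the argument of \cite{DY,DM}. It holds in every dimension, with the same proof.

\begin{lem}\label{A1}
i) $\E\sup_{[j-1,j+1]}Q_i\le C\exp(-|j|^{\alpha_i}/9)$ for $j\in\Z$.\\
ii) For $\varphi\ge0$,
\begin{equation}\label{rep}
\HH(\varphi)=\int_{\R^{d+1}}\E\sup_{\zeta'}\varphi(\zeta+\zeta')\QQ(\zeta')\,d\zeta .
\end{equation}
Hence $\HH$ is translation invariant, and $|\HH(\varphi)-\HH(\psi)|\le C\|\varphi-\psi\|_1$ for $\varphi,\psi\ge0$ of finite norm.
\end{lem}

\begin{proof}
i) Let $O_j=\osc(Z_i,[j-1,j+1])$. We have $\ln\int e^{Z_i}\ge\max(Z_i(j)-O_j,-O_0)\ge\frac34(Z_i(j)-O_j)-\frac14O_0$. Therefore
\[
\sup_{[j-1,j+1]}Q_i\le\exp\big(Z_i(j)/4+2O_j+O_0\big).
\]
Here $\E e^{Z_i(j)/2}=e^{-|j|^{\alpha_i}/4}$. Since $B_{\alpha_i}$ has stationary increments, $\E e^{8O_j}\le C\exp(C(1+|j|)^{\alpha_i-1})$. Now apply H\"older's inequality with exponents $2,4,4$.

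ii) Under the probability measure $e^{W(\zeta)}d\mathbb P$, the field $W-W(\zeta)$ is Gaussian with mean $-\gamma(\cdot-\zeta)$ and unchanged covariance. So it has the law of $W(\cdot-\zeta)$. The functional $\Phi(W)=\sup\varphi e^W/\int e^W$ does not change when a constant is added to $W$. Thus
\[
\HH(\varphi)=\int\E\big(e^{W(\zeta)}\Phi(W)\big)\,d\zeta=\int\E\Phi(W(\cdot-\zeta))\,d\zeta,
\]
which is \eqref{rep}. Finally, $|\HH(\varphi)-\HH(\psi)|\le\HH(|\varphi-\psi|)\le\HH(\one_{\Delta_0})\|\varphi-\psi\|_1$.
\end{proof}

Let $E_u=\{(x,y):(px,qy)\in E\}$. On $E_u$ define
\[
h_u(x,y)=u^2\Big(\frac1{\sigma(px,qy)}-1\Big),\qquad D_u=\{h_u\le(\ln u)^2\}.
\]
Let $\psi_u=e^{-h_u}$ on $D_u$ and $\psi_u=0$ elsewhere in $\R^{d+1}$. Note that $\|\psi_u\|_1\ge1$. By {\bf A0} and the continuity of $\sigma$, the set $D_u$ shrinks to $\LL$ in the original coordinates.

The next lemma is the double-sum method in a form that is uniform in $h_u$. Related uniform estimates are given in \cite{DHL2}. The regression used in Step 3 and the count of pairs used in Step 4 can also be found in \cite[Section 2]{DHR}.

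\begin{lem}\label{A2}
Under {\bf A0}--{\bf A3}, $\Pi(u)=\Psi(u)\big(\HH(\psi_u)+o(\|\psi_u\|_1)\big)$.
\end{lem}

\begin{proof}
We use the elementary bounds
\begin{equation}\label{Psi}
\Psi(x+y)\le\Psi(x)e^{-xy},\qquad\Psi(x-y)\le\Psi(x)e^{(x+1)y},\qquad x,y\ge0 .
\end{equation}
We also use the following consequence of Dudley's bound and the Borell--TIS inequality \cite{AT}.
\begin{itemize}
\item[$(*)$] Consider centered continuous Gaussian fields on boxes of bounded diameter, each vanishing at some point, with increment variances at most $C|\zeta-\zeta'|^\kappa$. Every exponential moment of their supremum norms is uniformly bounded. On a fixed box the family is tight.
\end{itemize}

Let $U=\{(s,t)\in E:|s-f(t)|\le\delta_0\}$ with $\delta_0>0$ small, and put $\bar X=X/\sigma$ on $U$. Let $X_u(x,y)=\bar X(px,qy)$, with correlation $r_u$. Consider points whose images lie in $U$, at distance at most $\delta_0$ from each other. By {\bf A1} and Potter's bounds \cite{BGT}, for each fixed $S$,
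\begin{equation}\label{pot}
u^2(1-r_u(\zeta,\zeta'))\le C_S|\zeta-\zeta'|^\kappa\ \text{ if }|\zeta-\zeta'|\le S,\qquad
u^2(1-r_u(\zeta,\zeta'))\ge c|\zeta-\zeta'|^\kappa\ \text{ if }|\zeta-\zeta'|\ge1 .
\end{equation}
The number of cells meeting $E_u$ is at most a power of $u$. For $B\subset\R^{d+1}$ let
\[
\mathcal A_B=\{X_u(\zeta)>u+h_u(\zeta)/u\text{ for some }\zeta\in B\cap D_u\}.
\]
This is the event that $X$ exceeds $u$ on the image of $B\cap D_u$.

\underline{Step 1: localization.} Outside $U$, $\sigma$ is bounded away from $1$. By the Borell--TIS inequality this region contributes $o(\Psi(u))$. By {\bf A1} and Dudley's bound, $U$ is covered by at most $u^C$ sets on each of which $\E\sup\bar X\le1/u$. So the Borell--TIS inequality gives
\[
\pk{\sup_U\bar X>u+(\ln u)^2/u}\le Cu^Ce^{-u^2/2-(\ln u)^2}=o(\Psi(u)).
\]
Hence $\Pi(u)=\pk{\mathcal A_{\R^{d+1}}}+o(\Psi(u))$.

\underline{Step 2: one block.} Fix an integer $S\ge1$. We claim that, uniformly over cubes $B$ of side $S$,
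\begin{equation}\label{one}
\pk{\mathcal A_B}=\Psi(u)\Big(\HH(\psi_u\one_B)+o(1)\sup_B\psi_u\Big).
\end{equation}
It suffices to consider a sequence $u\to\infty$ and cubes $B=B_u$ meeting $D_u$. The set $B\cap E_u$ lies in a closed cube of side $S$ contained in $E_u$. Since $\HH$ is translation invariant, we may shift coordinates so that this cube is $[0,S]^{d+1}$. Put
\[
h_*=\inf_{B\cap D_u}h_u,\qquad u'=u+h_*/u,\qquad \varrho=r_u(\cdot,0),\qquad G_u=u\big(X_u-\varrho X_u(0)\big)-uu'(1-\varrho).
\]
The field $G_u$ is independent of $X_u(0)$, and $\varrho\to1$ uniformly. Solving for $X_u(0)$ gives
\[
\pk{\mathcal A_B}=\E\Psi(u'-M_u/u),\qquad M_u=\sup_{B\cap D_u}\frac{G_u-h_u+h_*}{\varrho}.
\]
By {\bf A1}, $u^2(1-r_u(\zeta,\zeta'))\to\gamma(\zeta-\zeta')$ uniformly on the cube. Thus $G_u(0)=0$, $\E G_u\to-\gamma$ uniformly, and
\[
\Var(G_u(\zeta)-G_u(\zeta'))=2u^2(1-r_u(\zeta,\zeta'))-u^2(\varrho(\zeta)-\varrho(\zeta'))^2\to2\gamma(\zeta-\zeta').
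\]
By \eqref{pot} and $(*)$, $G_u$ converges in law to $W$ in $C([0,S]^{d+1})$. By Skorokhod's theorem we may assume that it converges uniformly, almost surely.

The maps $G\mapsto\sup_{B\cap D_u}(G-h_u+h_*)$ are $1$-Lipschitz and vanish at $G=0$, whatever $h_u$ is. Therefore $|M_u|\le2\|G_u\|_\infty$ and $M_u-\sup_{B\cap D_u}(W-h_u+h_*)\to0$. The ratio $\Psi(u'-M/u)/\Psi(u')$ tends to $e^M$ locally uniformly in $M$, and by \eqref{Psi} it is at most $e^{2|M|}$. Uniform integrability follows from $(*)$. Hence
\[
\pk{\mathcal A_B}/\Psi(u')=e^{h_*}\HH(\psi_u\one_B)+o(1).
\]
Since $h_*\le(\ln u)^2$, we have $\Psi(u')\sim\Psi(u)e^{-h_*}$. As $e^{-h_*}=\sup_B\psi_u$, this proves \eqref{one}.

\underline{Step 3: two cells.} Write $\mathcal A_m=\mathcal A_{\Delta_m}$ and $a_m=\sup_{\Delta_m}\psi_u$. We claim that, for cells meeting $D_u$,
\begin{equation}\label{two}
\pk{\mathcal A_m\cap\mathcal A_n}\le C\Psi(u)(a_m+a_n)e^{-c|m-n|^\kappa}+e^{-(1+c)u^2/2}.
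\end{equation}
For bounded $|m-n|$ this follows from \eqref{one} with $S=1$. Otherwise let $N(\zeta,\zeta')=(X_u(\zeta)+X_u(\zeta'))/2$ on the product of the closures of $\Delta_m\cap E_u$ and $\Delta_n\cap E_u$. On $\mathcal A_m\cap\mathcal A_n$ we have $\sup N>u''$, where $u''=u-u^{-1}\ln\max(a_m,a_n)\ge u$.

Suppose that the images of the two cells are at distance at least $\delta_0/2$. By {\bf A3} and compactness, $\Var N\le1-c$, and $\E\sup N\le\E\sup_U\bar X$. The Borell--TIS inequality then gives the last term of \eqref{two}.

In the remaining case let $N_0$ be the value of $N$ at a point of maximal variance $\sigma_0^2$. By {\bf A1} and \eqref{pot}, $1/2\le\sigma_0^2\le1-c|m-n|^\kappa/u^2$. Write $N=\vartheta N_0+R$, with $R$ independent of $N_0$. Then $\vartheta\le1$ by the choice of $N_0$, and $\vartheta\ge0$ by \eqref{pot}. The field $uR$ satisfies $(*)$, and $R^*=\sup R\ge0$. Since $\sup N\le N_0^++R^*$, the bounds \eqref{Psi} give
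\begin{align*}
\pk{\sup N>u''}&\le\pk{N_0>u''-R^*}+\pk{R^*>u''}\le3\,\E\Psi\big((u''-R^*)/\sigma_0\big)\\
&\le C\Psi(u''/\sigma_0)\le C\Psi(u)\max(a_m,a_n)e^{-c|m-n|^\kappa}.
\end{align*}
This proves \eqref{two}.

\underline{Step 4: summation.} Group the cells into blocks $B$ by a grid of side $S$. Let $\sum'$ denote summation over pairs $m,n$ whose cells lie in different blocks. By Bonferroni's inequality and \eqref{two},
\[
0\le\sum_B\pk{\mathcal A_B}-\pk{\mathcal A_{\R^{d+1}}}\le C\Psi(u){\sum}'a_me^{-c|m-n|^\kappa}+o(\Psi(u)).
\]
In \eqref{rep}, for $\zeta\in\Delta_n$, bound the contribution of the blocks not containing $\zeta$ by the sum over their cells. With Lemma \ref{A1} i) this gives
\[
0\le\sum_B\HH(\psi_u\one_B)-\HH(\psi_u)\le C{\sum}'a_me^{-c|m-n|^\kappa}.
\]
Among the $S^{d+1}$ integer shifts of the grid, the proportion which separate $m$ from $n$ is at most $C|m-n|/S$. So for some shift the last sum is at most $C\|\psi_u\|_1/S$, with $C$ independent of $S$. Combining this with Step 1 and \eqref{one}, we get
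\[
|\Pi(u)/\Psi(u)-\HH(\psi_u)|\le(C/S+o(1))\|\psi_u\|_1 .
\]
Letting $S\to\infty$ proves the lemma.
\end{proof}

\end{document}
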